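# The replica formula for deep random networks, one neuron at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabrié, Manoel, Luneau, Barbier, Macris, Krzakala and Zdeborová proved a replica formula for the entropy of a two-layer stochastic network with Gaussian weights. We give a short, self-contained proof, with three simplifications. (i) Gaussian interpolation is replaced by the chain rule: neurons are revealed one at a time, and the entropy of each is found by the method of moments. (ii) The two concentration estimates follow from a Hölder bound and a symmetry, with no integration by parts. (iii) The same argument treats every layer, so the one-layer theorem is not needed. The proof covers any fixed depth and all bounded Lipschitz activations.

---

The entropy of a layer in a wide random network is a high-dimensional integral, and the replica method predicts that its limit solves a variational problem in a few scalar variables [2]. For Gaussian weights, this was proved for one layer by Barbier et al. [3], for two layers by Gabrié et al. [1], and for any depth, under stronger smoothness assumptions, by Chen and Xia [4]. These proofs deform the pre-activations of a layer continuously into independent Gaussians. Much of their length goes into differentiating along this deformation and proving that the free entropy concentrates.

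Here we leave the pre-activations as they are and vary the number of observed neurons. Section 1 states the result, which contains the main theorem of [1]. Section 2 describes the method and its relation to earlier work. The complete proof is in the Supplementary Material below.

## 1 Multi-layer model and main results

**The network—** The input $X^0\in\mathbb R^{n_0}$ has i.i.d. coordinates with law $P_0$. The layers and the output are

$$X^\ell=\varphi_\ell\Big(\frac{W_\ell X^{\ell-1}}{\sqrt{n_{\ell-1}}},A_\ell\Big)\in\mathbb R^{n_\ell}\quad(1\le\ell\le L),\qquad Y=X^L+\sqrt\Delta\,Z .$$

The function $\varphi_\ell:\mathbb R\times\mathbb R^{k_\ell}\to\mathbb R$ acts componentwise, and $A_\ell$ has $n_\ell$ i.i.d. components with an arbitrary law $P_{A_\ell}$. The vector $Z$ is standard Gaussian and $\Delta>0$. All these sources of randomness are independent. Limits are taken as $n_0\to\infty$ with $n_\ell/n_{\ell-1}\to\alpha_\ell\in(0,\infty)$. We put $\tilde\alpha_\ell=\alpha_1\cdots\alpha_\ell$ and $\tilde\alpha_0=1$, and assume:

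- (H1) $P_0$ has bounded support.
- (H2′) Each $\varphi_\ell$ is Borel, bounded, and $K$-Lipschitz in its first argument.
- (H3) Each $W_\ell$ has i.i.d. $\mathcal N(0,1)$ entries.

For $L=2$ this is the model of [1, Supplementary Material, Section 2]. Hypothesis (H2′) is weaker than the $\mathcal C^2$ hypothesis (H2) made there.

**Replica potential—** Let $X_0\sim P_0$, $A\sim P_{A_\ell}$ and $U,V,Z\sim\mathcal N(0,1)$ be independent. Set $\rho_0=\mathbb EX_0^2$ and $\rho_\ell=\mathbb E\,\varphi_\ell(\sqrt{\rho_{\ell-1}}\,U,A)^2$. For $r\ge0$ and $v\in[0,\rho_{\ell-1}]$, define

$$j_0(r)=I(X_0;\sqrt rX_0+Z),\qquad j_\ell(v,r)=I(T;\sqrt r\,T+Z\mid V),$$

where $T=\varphi_\ell(\sqrt{\rho_{\ell-1}-v}\,V+\sqrt v\,U,A)$. The potential is a function of $v_\ell\in[0,\rho_{\ell-1}]$ and $r_\ell\ge0$, for $1\le\ell\le L$:

$$\phi_L(\mathbf v,\mathbf r;t)=j_0(r_1)+\sum_{\ell=1}^L\Big[\tilde\alpha_\ell\, j_\ell(v_\ell,r_{\ell+1})-\tfrac12\tilde\alpha_{\ell-1}r_\ell v_\ell\Big],\qquad r_{L+1}=t .$$

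Its stationary points are the solutions of

$$r_\ell=2\alpha_\ell\,\partial_vj_\ell(v_\ell,r_{\ell+1}),\qquad v_\ell=2\,\partial_rj_{\ell-1}(v_{\ell-1},r_\ell)\qquad(1\le \ell\le L).\tag{1}$$

Here $j_0$ has no first argument. Derivatives are one-sided at endpoints, and a derivative on a one-point interval is read as $0$.

**Rigorous statement—** Define $i_0=j_0$ and, recursively,

$$\alpha_\ell\, i_\ell(t)=\inf_{v\in[0,\rho_{\ell-1}]}\ \sup_{r\ge0}\Big\{i_{\ell-1}(r)+\alpha_\ell\, j_\ell(v,t)-\frac{rv}2\Big\}.\tag{2}$$

**Theorem 1 (Layer recursion).** *Under (H1), (H2′) and (H3), for all $0\le\ell\le L$ and $t\ge0$,*

$$\frac1{n_\ell}\,I\big(X^\ell;\sqrt t\,X^\ell+Z\ \big|\ W_1,\dots,W_\ell\big)\longrightarrow i_\ell(t).$$

**Corollary 2 (Replica formula).** *Under the same hypotheses, with $t=1/\Delta$,*

$$\lim\frac{H(Y\mid W_1,\dots,W_L)}{n_0}-\frac{\tilde\alpha_L}2\ln(2\pi e\Delta)=\inf_{v_L}\sup_{r_L}\cdots\inf_{v_1}\sup_{r_1}\phi_L=\min\operatorname{extr}\phi_L,\tag{3}$$

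*where $\min\operatorname{extr}$ is the minimum over the solutions of (1).*

The two-layer theorem is stated in two forms in [1], and (3) contains both.

The supplementary form uses three scalar free entropies. In our notation they are

$$\psi_{P_0}(r)=\tfrac12r\rho_0-j_0(r),\qquad \Psi_{\varphi_1}(q,r;\rho_0)=\tfrac12r\rho_1-j_1(\rho_0-q,r),$$

$$\Psi_{P_{\rm out,2}}(q;\rho_1)=-j_2(\rho_1-q,1/\Delta)-\tfrac12\ln(2\pi e\Delta).$$

The potential $f_{\rm RS}(q_0,r_0,q_1,r_1)$ of [1] therefore equals $-\phi_2-\frac12\tilde\alpha_2\ln(2\pi e\Delta)$ at $\mathbf v=(\rho_0-q_0,\rho_1-q_1)$ and $\mathbf r=(r_0,r_1)$. The first equality in (3) becomes

$$-\frac1{n_0}H(Y\mid W_1,W_2)\longrightarrow\sup_{q_1}\inf_{r_1}\sup_{q_0}\inf_{r_0}f_{\rm RS}.$$

The main-text form [1, Theorem 1 and Claim 1] has four variables $A_k,V_k,\tilde A_k,\tilde V_k$ per layer. For Gaussian weights, stationarity in $A_k$ and $V_k$ means $\tilde V_k=V_k$ and $\tilde A_k=\alpha_kA_k$. What remains is the last expression in (3), with $v_k=V_k$ and $r_k=\tilde A_k$.

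## 2 Method and earlier proofs

**Outline—** Observe $k$ neurons of layer $\ell$, together with the whole of layer $\ell-1$ through a Gaussian channel of signal-to-noise ratio $r$. Let $M$ be the minimum mean-square error (MMSE) per coordinate of layer $\ell-1$. One more neuron brings information close to $j_\ell(M,t)$. Raising $r$ brings information at rate $M/2$ per coordinate. We remove the neurons one by one and compensate by raising $r$. A constant exchange rate gives the upper bound. A rate set by the tangent to the concave function $j_\ell(\cdot,t)$ gives the lower bound.

**What is removed—** The proof in [1] starts from the one-layer theorem of [3]. It differentiates a Gaussian interpolation, controls a remainder, and builds the interpolation path from a two-dimensional differential equation. Concentration of the free entropy takes six variance estimates, after which the thermal and quenched fluctuations of the overlap are treated separately.

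The proof in [4] keeps the Gaussian interpolation and identifies the limit through existence and uniqueness for a Hamilton–Jacobi equation. It proves concentration by repeated integration by parts, and assumes $2^\ell$ bounded derivatives at layer $\ell$.

The present proof has no Gaussian integration by parts and no differential equation, and it never differentiates an activation. Besides textbook properties of entropy, Theorem 1 uses three standard facts:

- (F1) A function of $N$ independent variables that changes by at most $c$ when one variable is changed has variance at most $Nc^2/4$ [13, Chapter 3].
- (F2) A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$ [13, Chapter 3].
- (F3) An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ [14].

**Other related works—** Several ideas below have earlier sources.

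- The adaptive choice of path, and the use of its expansion to average over the starting point, are a discrete version of the method of Barbier and Macris [5] as used in [1, 3]. Induction on layers through a Gaussian side channel is also in [1, 4].
- Reeves and Pfister [6] added measurements one at a time in the linear model, under a single-crossing condition on the prior.
- The conditional central limit theorem behind Proposition 5 is of the kind studied by Diaconis and Freedman [7] and Reeves [8]. Similar arguments appear in Talagrand's cavity analysis of the perceptron [9].
- Reeves [10] proposed a multi-layer formula based on Legendre transforms. He named concentration of the information density and conditional central limit theorems as the ingredients it requires.
- Deducing overlap concentration from free-entropy concentration is standard [3, 5]. Appendix A.2 shortens that deduction.
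- The identity $F_k'=M_k/2$ below is the I-MMSE relation [11], and the exchange (12) is an instance of Toland's duality [12].

## 3 Conclusion and perspectives

For Gaussian weights, the replica formula follows from the entropy of one additional neuron and a concavity argument. Crude concentration is enough for this, which is why depth costs no extra smoothness. We do not treat the extensions to unbounded or non-Gaussian ingredients that are mentioned after the theorem in [1]. Orthogonally invariant weights would need a further idea, since we use the independence of each new row from the previous ones.

---

# Supplementary Material

## S1 Proof of the replica formula by adding neurons

### S1.1 Induction on the layers: problem statement

Theorem 1 holds for $\ell=0$ because $X^0$ has i.i.d. coordinates. Fix $\ell\ge1$ and $t\ge0$, and assume the theorem for layer $\ell-1$ at every signal-to-noise ratio. Write

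$$n=n_{\ell-1},\quad m=n_\ell,\quad\alpha=\alpha_\ell,\quad\rho=\rho_{\ell-1},\quad X=X^{\ell-1},\quad W=(W_1,\dots,W_\ell),$$

$$i=i_{\ell-1},\qquad h=j_\ell(\cdot,t),\qquad\Phi(v,r)=i(r)+\alpha h(v)-\tfrac12rv .$$

Constants $C$ may depend on the model, on $t$ and on a fixed upper bound for $r$. They never depend on the dimensions or on the index $k$ introduced below.

Given $X^{a-1}$, the coordinates of $X^a$ are i.i.d. and bounded. Their second moment is a continuous function of $|X^{a-1}|^2/n_{a-1}$, which takes the value $\rho_a$ at $\rho_{a-1}$. Chebyshev's inequality and induction on $a$ give

$$|X|^2/n\to\rho\quad\text{in probability and in }L^1.\tag{4}$$

### S1.2 The scalar channel

Let $p(y|z)$ be the density of $\sqrt t\,\varphi_\ell(z,A)+Z$. It is continuous in $z$. Since $\varphi_\ell$ is bounded,

$$C^{-1}e^{-y^2}\le p(y|z)\le\min\{1,Ce^{-y^2/4}\}.\tag{5}$$

Put $\eta(u)=-u\ln u$ and $\pi_v(y)=\mathbb E_U\,p(y|\sqrt{\rho-v}\,V+\sqrt v\,U)$. Then

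$$h(v)+\tfrac12\ln(2\pi e)=H(\sqrt t\,T+Z\mid V)=\int\mathbb E\,\eta(\pi_v(y))\,dy.\tag{6}$$

**Lemma 3 (Concavity).** *The function $h$ is nondecreasing, concave and $\frac12tK^2$-Lipschitz on $[0,\rho]$.*

*Proof.* Let $0\le v-\delta\le v+\delta\le\rho$. Take independent centred Gaussians $U_0,U_1,U_2,U_3$ with variances $\rho-v-\delta,\ \delta,\ \delta,\ v-\delta$, and let $\tilde Y\sim p(\cdot|U_0+U_1+U_2+U_3)$. By (6),

$$h(v+\delta)-h(v)=I(U_1;\tilde Y\mid U_0),\qquad h(v)-h(v-\delta)=I(U_1;\tilde Y\mid U_0,U_2).$$

Both are nonnegative. By independence, the second equals $I(U_1;\tilde Y,U_2\mid U_0)$, which is at least the first. So $h$ is nondecreasing and midpoint concave, hence concave.

Now take $\tilde Y=\sqrt t\,T+Z$. Since $A$ is independent of $(U,V)$, and Gaussians maximize entropy at fixed variance,

$$h(v)-h(0)=I(U;\tilde Y\mid V)\le I(U;\tilde Y\mid V,A)\le\tfrac t2\,\mathbb E\operatorname{Var}(T\mid V,A)\le\tfrac12tK^2v .$$

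By concavity, this bounds every slope of $h$. ∎

We extend $h$ by $h(v)=h(\rho)$ for $v>\rho$. The three properties still hold.

### S1.3 The interpolating problem and its endpoints

For $0\le k\le m$ and $r\ge0$, consider the data $\mathcal D=(W,Y_1,\dots,Y_k,Y')$, where

$$Y_\mu=\sqrt t\,X^\ell_\mu+Z_\mu,\qquad Y'=\sqrt r\,X+Z',$$

with independent standard Gaussian noises. Define

$$F_k(r)=\frac1n\Big[H(Y_1,\dots,Y_k,Y'\mid W)-\frac{k+n}2\ln(2\pi e)\Big].$$

At one end, $F_0(r)=I(X;Y'\mid W)/n\to i(r)$ by the induction hypothesis. At the other, $F_m(0)=I(X^\ell;\sqrt tX^\ell+Z\mid W)/n$. So we must show that

$$F_m(0)\longrightarrow\inf_{v\in[0,\rho]}\sup_{r\ge0}\Phi(v,r).\tag{7}$$

### S1.4 Overlap concentration

Let $x$ be a copy of $X$ that is conditionally independent given $\mathcal D$. We write $\langle\cdot\rangle$ for the average over $x$ alone, and $\mathbb E$ for the average over everything. The triples $(\mathcal D,X,x)$ and $(\mathcal D,x,X)$ have the same law (the Nishimori identity). Set

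$$Q=\frac{|X-x|^2}{2n},\qquad M_k(r)=\mathbb EQ=\frac1n\,\mathbb E\big|X-\mathbb E[X\mid\mathcal D]\big|^2 .$$

Then $0\le M_k\le\mathbb E|X|^2/n$. Moreover $M_k$ is nonincreasing, because a noisier version of $Y'$ can be simulated from a less noisy one. The next statement is proved in Appendix A.

**Proposition 4 (Overlap concentration).** *Each $F_k$ is continuous on $[0,\infty)$, with $F_k'=M_k/2$ on $(0,\infty)$. For fixed $r_{\max}$,*

$$\max_{k\le m}\int_0^{r_{\max}}\mathbb E|Q-M_k(r)|\,dr\le Cn^{-1/8}.$$

In particular, $F_k$ is concave, with slopes in $[0,\rho/2+o(1)]$. It follows that $F_0\to i$ uniformly on compact sets, and that $i$ is concave with slopes in $[0,\rho/2]$.

### S1.5 Entropy variation when a neuron is added

**Proposition 5 (One more neuron).** *For fixed $r_{\max}$,*

$$\max_{k<m}\int_0^{r_{\max}}\big|\,n\big(F_{k+1}(r)-F_k(r)\big)-h(M_k(r))\,\big|\,dr\longrightarrow0 .$$

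*Proof.* Let $w$ be row $k+1$ of $W_\ell$. Given $\mathcal D$, the variable $Y_{k+1}$ has density $\pi(y)=\langle p(y|w\cdot x/\sqrt n)\rangle$. The chain rule gives

$$n\big(F_{k+1}(r)-F_k(r)\big)+\tfrac12\ln(2\pi e)=\int\mathbb E\,\eta(\pi(y))\,dy.\tag{8}$$

Since $0\le\eta(u)\le\sqrt u$ on $[0,1]$, (5) gives $0\le\eta(\pi(y))\le Ce^{-y^2/8}$. So the integrand in the proposition is uniformly bounded. By Proposition 4 and Markov's inequality, it suffices to show that this integrand tends to $0$ along every sequence $(n,k,r)$ with $n\to\infty$ and $\mathbb E|Q-M_k(r)|\to0$. Passing to a subsequence, we may assume that $M_k(r)\to v\in[0,\rho]$.

Fix $y$ and an integer $d\ge1$. Let $x^1,\dots,x^d$ be independent samples from $\langle\cdot\rangle$. They are independent of $w$, which enters none of $Y_1,\dots,Y_k,Y'$. Each pair of them has the law of $(X,x)$. So (4) and $Q\to v$ give, in probability,

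$$|x^a|^2/n\to\rho,\qquad x^a\cdot x^b/n\to\rho-v\quad(a\ne b).$$

Given the samples, $(w\cdot x^a/\sqrt n)_{a\le d}$ is a centred Gaussian vector with covariance $(x^a\cdot x^b/n)_{a,b}$. It therefore converges in law to $(\sqrt{\rho-v}\,V+\sqrt v\,U_a)_{a\le d}$, where $V,U_1,\dots,U_d$ are independent standard Gaussians. As $p(y|\cdot)$ is bounded and continuous,

$$\mathbb E\,\pi(y)^d=\mathbb E\prod_{a=1}^dp\big(y\,\big|\,w\cdot x^a/\sqrt n\big)\longrightarrow\mathbb E\,\pi_v(y)^d .$$

Approximating $\eta$ uniformly on $[0,1]$ by polynomials gives $\mathbb E\eta(\pi(y))\to\mathbb E\eta(\pi_v(y))$. By dominated convergence, (8) tends to (6). Finally $h(M_k(r))\to h(v)$ by continuity. ∎

### S1.6 Matching upper and lower bounds

**Proposition 6 (Sum rule).** *Fix a nonincreasing function $\lambda:[0,\infty)\to[0,\Lambda]$. There are numbers $u_0,\dots,u_{m-1}\ge0$, depending on the dimensions, such that*

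$$F_m(0)=i(\bar\lambda)+\frac1m\sum_{k<m}\Big[\alpha h(u_k)-\tfrac12\lambda(u_k)u_k\Big]+o(1),\qquad\bar\lambda=\frac1m\sum_{k<m}\lambda(u_k).\tag{9}$$

*Proof.* Define

$$e_k(r)=\big|m\big(F_{k+1}(r)-F_k(r)\big)-\alpha h(M_k(r))\big|+\tfrac\Lambda2\big[M_k(r)-M_k(r+\Lambda/m)\big].$$

Since $F_k'=M_k/2$ is nonincreasing, every $c\in[0,\Lambda]$ satisfies

$$\Big|m\big(F_{k+1}(r)-F_k(r+c/m)\big)-\big[\alpha h(M_k(r))-\tfrac12cM_k(r)\big]\Big|\le e_k(r).\tag{10}$$

The integral of the second term of $e_k$ telescopes to $O(1/m)$, and Proposition 5 controls the first. Hence $\max_k\int_0^{\Lambda+1}e_k\le\delta^2$ for some positive $\delta=o(1)$. Take the dimensions large enough that $\delta\le1$.

Choose $R_m$ uniformly in $[0,\delta]$. For $k=m-1,\dots,0$, set

$$u_k=M_k(R_{k+1}),\qquad R_k=R_{k+1}+\lambda(u_k)/m .$$

All the $R_k$ lie in $[0,\Lambda+1]$. The function $\lambda\circ M_k$ is nondecreasing, so each map $R_{k+1}\mapsto R_k$ is increasing and does not shrink distances. Under $R_m\mapsto R_k$, the preimage of an interval is thus an interval of no greater length. So $R_k$ has a density bounded by $1/\delta$, and

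$$\mathbb E\,\frac1m\sum_{k<m}e_k(R_{k+1})\le\delta .$$

Fix a value of $R_m$ for which this average is at most $\delta$. Apply (10) with $r=R_{k+1}$ and $c=\lambda(u_k)$, and average over $k$. The sum telescopes:

$$\Big|F_m(R_m)-F_0(R_0)-\frac1m\sum_{k<m}\big[\alpha h(u_k)-\tfrac12\lambda(u_k)u_k\big]\Big|\le\delta .$$

To finish, note that $F_m(R_m)=F_m(0)+O(\delta)$ and $F_0(R_0)=F_0(\bar\lambda+R_m)=i(\bar\lambda)+o(1)$. ∎

*Proof of Theorem 1.* Below, $v$ ranges over $[0,\rho]$ and $r$ over $[0,\infty)$.

*Upper bound.* Take $\lambda\equiv r$ in (9). Since $\Phi(\cdot,r)$ is nonincreasing beyond $\rho$, we get $F_m(0)\le\sup_v\Phi(v,r)+o(1)$ for each $r$.

*Lower bound.* Take $\lambda=2\alpha h'_+$, where $h'_+$ is the right derivative. Lemma 3 makes this choice admissible. By concavity, $u_k$ maximizes $u\mapsto\alpha h(u)-\frac12\lambda(u_k)u$. So the $k$-th bracket in (9) is at least $\alpha h(v)-\frac12\lambda(u_k)v$ for every $v$. This gives $F_m(0)\ge\sup_v\Phi(v,\bar\lambda)-o(1)$.

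Together, the two bounds show that

$$F_m(0)\longrightarrow\inf_r\sup_v\Phi(v,r).\tag{11}$$

*Order of optimization.* Given $r$, take $v=2i'_+(r)\in[0,\rho]$. Concavity of $i$ gives

$$\sup_{r'}\Phi(v,r')=\Phi(v,r)\le\sup_{v'}\Phi(v',r).$$

Given $v$, take $r=2\alpha h'_+(v)\ge0$. Concavity of $h$ gives

$$\sup_{v'}\Phi(v',r)=\Phi(v,r)\le\sup_{r'}\Phi(v,r').$$

Therefore

$$\inf_r\sup_v\Phi=\inf_v\sup_r\Phi=\alpha\, i_\ell(t).\tag{12}$$

With (11), this proves (7) and completes the induction. ∎

## S2 From the recursion to stationary points

We now prove Corollary 2. We have

$$H(Y\mid W_1,\dots,W_L)=I(X^L;Y\mid W_1,\dots,W_L)+\tfrac{n_L}2\ln(2\pi e\Delta).$$

By Theorem 1, the left side of (3) is $\tilde\alpha_Li_L(t)$. Unfolding (2) gives the first equality. It remains to show that $\tilde\alpha_Li_L(t)=\min\operatorname{extr}\phi_L$ for every $t\ge0$.

*The derivatives in (1) exist.* The scalar I-MMSE relation [11] says that $2\partial_rj_\ell(v,r)$ is the MMSE of $T$ given $(V,\sqrt rT+Z)$, and likewise for $j_0$. This derivative lies in $[0,\rho_\ell]$ and is nonincreasing in $r$. For the derivative in $v$, let $\gamma_v$ be the $\mathcal N(0,v)$ density and write (6) as

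$$\iint\gamma_{\rho-v}(b)\ \eta\Big(\int p(y|z)\,\gamma_v(z-b)\,dz\Big)\,db\,dy .$$

For $v$ in a compact subset of $(0,\rho)$, (5) bounds the inner integral and its $v$-derivative by $Ce^{-y^2/4}$. It also bounds the absolute value of its logarithm by $C(1+y^2)$. So we may differentiate under the integral. Lemma 3 supplies finite one-sided derivatives at the endpoints.

*No stationary value is smaller.* At a solution of (1), concavity shows that $v_\ell$ maximizes $v\mapsto\alpha_\ell j_\ell(v,r_{\ell+1})-\frac12r_\ell v$. By (12),

$$\alpha_\ell\, i_\ell(r_{\ell+1})\le i_{\ell-1}(r_\ell)+\alpha_\ell\, j_\ell(v_\ell,r_{\ell+1})-\tfrac12r_\ell v_\ell .$$

Multiplying by $\tilde\alpha_{\ell-1}$ and summing over $\ell$ gives $\tilde\alpha_Li_L(t)\le\phi_L$.

*The value is attained.* We prove the following by induction on $L$. For each $t\ge0$, there is a solution of (1) with $\phi_L=\tilde\alpha_Li_L(t)$ such that $\partial_rj_L(v_L,t)$ is a supergradient of $i_L$ at $t$. For $L=0$ this holds because $\phi_0=j_0=i_0$ is concave.

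For the inductive step, use the notation of S1.1 with $\ell=L$, and restrict $h$ to $[0,\rho]$. Let $u$ minimize the lower semicontinuous function $\sup_r\Phi(\cdot,r)$ on $[0,\rho]$, and put $r_L=2\alpha h'(u)$. Take the solution at depth $L-1$ given by the induction hypothesis with parameter $r_L$. Put $v_L=2\partial_rj_{L-1}(v_{L-1},r_L)\in[0,\rho]$. Then $v_L/2$ is a supergradient of $i$ at $r_L$, and $u$ maximizes $\Phi(\cdot,r_L)$. Hence

$$\alpha\, i_L(t)\le\sup_r\Phi(v_L,r)=\Phi(v_L,r_L)\le\Phi(u,r_L)\le\alpha\, i_L(t).$$

Equality holds throughout, which has three consequences.

1. The graph of $h$ at $v_L$ lies on its tangent at $u$. So $h$ is affine between these points and $h'(v_L)=h'(u)$. This is the remaining equation in (1).
2. The value of the potential is $\phi_L=\tilde\alpha_{L-1}\Phi(v_L,r_L)=\tilde\alpha_Li_L(t)$.
3. The point $v_L$ attains the infimum in (2). So for all $t'\ge0$,
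$$i_L(t')-i_L(t)\le j_L(v_L,t')-j_L(v_L,t)\le(t'-t)\,\partial_rj_L(v_L,t).$$

This completes the induction. ∎

## A The two concentration estimates

We keep the notation of S1 and put $s=\sqrt r$. Let $\xi=(X^0,A_1,\dots,A_\ell)$, with the coordinates of $X^0$ restricted to the support of $P_0$. It consists of $N=n_0+\dots+n_\ell\le Cn$ independent components. Write $P$ for its law. The observations can be written as

$$(Y_1,\dots,Y_k,Y')=G(\xi,W)+\zeta,\qquad G(\xi,W)=(\sqrt tX^\ell_1,\dots,\sqrt tX^\ell_k,\ sX),$$

where $\zeta=(Z_1,\dots,Z_k,Z')$ and $|G|\le C\sqrt n$. Define the free entropy

$$\mathcal L(s)=\ln\int\exp\Big(-\tfrac12\big|G(\xi,W)+\zeta-G(\xi',W)\big|^2\Big)\,dP(\xi').\tag{13}$$

The integral is $(2\pi)^{(k+n)/2}$ times the conditional density of the observations given $W$. Therefore

$$\bar{\mathcal L}(s):=\mathbb E\mathcal L(s)=-nF_k(s^2)-\tfrac12(k+n).\tag{14}$$

By Bayes' rule, the normalized integrand in (13) is the posterior law of $\xi$. We may thus take $x$ to be layer $\ell-1$ computed from $W$ and a sample $\xi'$ of this law.

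### A.1 The free entropy

**Lemma 7.** *Uniformly in $k\le m$ and in $s$ in a bounded interval, $\mathbb E|\mathcal L(s)-\bar{\mathcal L}(s)|\le Cn^{3/4}$.*

*Proof.* View $\mathcal L$ as a function of $\xi$ and of the standard Gaussian vector $g=(W,\zeta)$, with Euclidean norm $|g|$. Let $\mathcal G$ be the set of $g$ for which $|\zeta|$ and all the $\|W_a\|_{\rm op}$ are at most $C_0\sqrt n$. By (F3), we can choose $C_0$ so that $\mathbb P(g\notin\mathcal G)\le e^{-n}$.

Let $g,\tilde g\in\mathcal G$, and let $d=d(\xi,\tilde\xi)$ be the number of components in which $\xi$ and $\tilde\xi$ differ. The corresponding inputs satisfy $|X^0-\tilde X^0|\le C\sqrt d$. Every layer has norm at most $C\sqrt n$, so (H2′) gives

$$\begin{aligned}|X^a-\tilde X^a|&\le\frac K{\sqrt{n_{a-1}}}\big|W_aX^{a-1}-\tilde W_a\tilde X^{a-1}\big|+2\|\varphi_a\|_\infty\sqrt d\\&\le C\big(|X^{a-1}-\tilde X^{a-1}|+|g-\tilde g|+\sqrt d\big).\end{aligned}$$

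Iterating over the layers, $|G(\xi,W)-G(\tilde\xi,\tilde W)|\le C(\sqrt d+|g-\tilde g|)$. The same bound with $d=0$ applies to $G(\xi',\cdot)$, uniformly in $\xi'$. On $\mathcal G$, the vector in the exponent of (13) has norm at most $C\sqrt n$. Using $\sqrt d\le n^{1/4}+n^{-1/4}d$, we obtain

$$\begin{aligned}|\mathcal L(\xi,g)-\mathcal L(\tilde\xi,\tilde g)|&\le C_1\sqrt n\,\big(\sqrt d+|g-\tilde g|\big)\\&\le C_1\big(n^{3/4}+n^{1/4}d+\sqrt n\,|g-\tilde g|\big).\end{aligned}\tag{15}$$

For all $(\xi,g)$, define the Lipschitz approximation

$$\hat{\mathcal L}(\xi,g)=\inf_{\tilde\xi,\ \tilde g\in\mathcal G}\Big\{\mathcal L(\tilde\xi,\tilde g)+C_1n^{1/4}d(\xi,\tilde\xi)+C_1\sqrt n\,|g-\tilde g|\Big\}.$$

As a partial infimum of a Borel function, it is universally measurable. By (15), $0\le\mathcal L-\hat{\mathcal L}\le C_1n^{3/4}$ when $g\in\mathcal G$. For every $g$ we have $|\mathcal L|\le C(n+|\zeta|^2)$ and $|\hat{\mathcal L}|\le C(n+\sqrt n|g|)$, the latter because $0\in\mathcal G$. By Cauchy–Schwarz, the event $g\notin\mathcal G$ contributes an exponentially small amount to $\mathbb E|\mathcal L-\hat{\mathcal L}|$. Hence $\mathbb E|\mathcal L-\hat{\mathcal L}|\le Cn^{3/4}$.

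The function $\hat{\mathcal L}$ changes by at most $C_1n^{1/4}$ with each component of $\xi$, and it is $C_1\sqrt n$-Lipschitz in $g$. By (F1) and (F2),

$$\operatorname{Var}\hat{\mathcal L}=\mathbb E\operatorname{Var}(\hat{\mathcal L}\mid g)+\operatorname{Var}\big(\mathbb E[\hat{\mathcal L}\mid g]\big)\le C(N\sqrt n+n)\le Cn^{3/2}.$$

The two estimates prove the lemma. ∎

### A.2 The overlap: proof of Proposition 4

The part of the exponent in (13) that depends on $s$ is $-\frac12|Z'+s(X-x)|^2$. Its derivative in $s$ is

$$B=(x-X)\cdot(Y'-sx).$$

Since $|B|\le C(n+\sqrt n|Z'|)$, we may differentiate under the integrals to get $\bar{\mathcal L}'(s)=\mathbb EB$.

Exchanging $X$ and $x$ turns $B$ into $\tilde B=(X-x)\cdot(Y'-sX)$. By the Nishimori identity, $\tilde B$ has the same law as $B$. Their sum is

$$B+\tilde B=-s|X-x|^2=-2nsQ .$$

It follows that

$$\bar{\mathcal L}'(s)=-nsM_k(s^2),\qquad ns\,\mathbb E|Q-\mathbb EQ|\le\mathbb E|B-\mathbb EB|.\tag{16}$$

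With (14), the first identity shows that $F_k$ is continuous and that $F_k'=M_k/2$. It also gives $|\bar{\mathcal L}'|\le Cn$.

It remains to bound the fluctuations of $B$. Raising $s$ by $\delta\in(0,1]$, with $(\xi,W,\zeta)$ fixed, adds exactly $\delta B-\delta^2nQ$ to the exponent in (13). So the variable

$$J=\delta B-\delta^2nQ-\mathcal L(s+\delta)+\mathcal L(s)\tag{17}$$

satisfies $\langle e^J\rangle=1$. Consequently $\mathbb EJ_+\le1$, and

$$\mathbb E|J-\mathbb EJ|\le2\,\mathbb E|J|=4\,\mathbb EJ_+-2\,\mathbb EJ\le4-2\,\mathbb EJ .$$

Solve (17) for $\delta B$, and use $Q\le C$ and Lemma 7. This gives

$$\delta\,\mathbb E|B-\mathbb EB|\le C\big(n^{3/4}+\delta^2n\big)+2\big[\bar{\mathcal L}(s+\delta)-\bar{\mathcal L}(s)-\delta\bar{\mathcal L}'(s)\big].$$

Let $S=\sqrt{r_{\max}}$. The integral of the last bracket over $s\in[0,S]$ telescopes to

$$\int_0^\delta\big[\bar{\mathcal L}(S+u)-\bar{\mathcal L}(S)-\bar{\mathcal L}(u)+\bar{\mathcal L}(0)\big]\,du\le C\delta^2n .$$

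Finally, (16) and $dr=2s\,ds$ give

$$\int_0^{r_{\max}}\mathbb E|Q-M_k(r)|\,dr\le\frac2n\int_0^S\mathbb E|B-\mathbb EB|\,ds\le C\Big(\frac{n^{-1/4}}\delta+\delta\Big).$$

Taking $\delta=n^{-1/8}$ proves the proposition. ∎
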